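# How Often Is the Convex Upper Bound on the Likelihood of a Finite Mixture Attained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing the limit on the number of components makes maximum likelihood for a mixture a convex problem. A $K$-component fit that reaches the resulting upper bound is certified to be globally optimal. How often does such a fit exist when the data really come from $K$ components?

We determine this probability, up to a factor $1+o(1)$ in the exponent, for Gaussians with unknown means and for centered Gaussians with unknown variances. The result holds in every dimension, with parameters either free or confined to a grid. The exponent is the persistence exponent of a stationary Gaussian field, and it does not depend on $K$, the weights or the separation. For $N$ points in the plane with free variances, the probability is $N^{-3/16+o(1)}$. For unknown means in $\mathbb R^d$, it is $\exp(-(c+o(1))(\log N)^{d/2})$.

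## I. Introduction

EM gives no indication of whether it has found the global maximum of a mixture likelihood. Mezuman and Weiss [1] proposed comparing its output with the best likelihood of an arbitrary mixture over a large set of candidate models. For a fixed set containing the true components, they proved that the gap per data point tends to zero. Their opening example shows something stronger: a fit that reaches the bound and is therefore optimal. This is the analogue of a linear programming relaxation having an integral solution. Is that example typical?

The relaxed problem is nonparametric maximum likelihood [2], so we are asking how often its solution has only $K$ atoms. For a single Gaussian with a free mean, Hartigan's divergence theorem [3] implies that this probability tends to zero. The typical size of the two-component likelihood ratio was later found for normal and gamma mixtures [4, 5], using the one-dimensional Gaussian processes that also appear below. These limit theorems give no rate for the event that there is no gap at all. Böhning et al. [6] found the probability of that event for binomial mixtures with two trials.

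Recent work has studied the number of atoms. For Gaussian means on the line it is $O(\log N)$ with high probability [7], and each value up to $N$ has positive probability [8]. When the means are confined to a fixed cube and the true mixture is finite, the likelihood ratio has a limit law [9] and the number of atoms is bounded in probability [10]. We know of no earlier rate for our event over a growing or unbounded model set, even for $K=1$.

In this paper we prove upper and lower bounds with matching exponents. The event turns out to cost as much as keeping a stationary Gaussian field negative over a large window. Such *persistence* probabilities also govern random polynomials without real roots [11] and the heat equation with random initial data [12]. From [11] we borrow the plan of using a Gaussian approximation in the bulk and showing that the remaining regions are cheap. Two further difficulties arise here. The likelihood ratios have heavy tails. Also, the optimality condition involves the fitted mixture and holds with equality at its components, so it leaves no room for approximation there.

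## II. Problem Formulation

We consider two families of Gaussians in $\mathbb R^d$, each with a parameter $\theta\in\mathbb R^m$.

- **Location family.** Here $m=d$ and $f_\theta(x)=\varphi(x-\theta)$, where $\varphi$ is the standard normal density.
- **Scale family.** Here $m=1$ and an observation is $X\sim\mathcal N(0,\lambda^{-1}I)$ with $\lambda=e^\theta$. Put $a=d/2$ and $s=|X|^2/2$. We replace $X$ by the sufficient statistic $x=-\log s$, whose density is
$$f_\theta(x)=(\lambda s)^ae^{-\lambda s}/\Gamma(a),\qquad \lambda s=e^{\theta-x}.$$

In both cases $x\in\mathbb R^m$, and $f_\theta$ is a translate of a fixed smooth density.

The data $x_1,\dots,x_N$ are IID from a fixed mixture $p=\sum_{k=1}^K\pi_kf_{\theta_k}$ with positive weights and distinct $\theta_k$. Given a model set $\Theta$, let
$$LL(q)=\frac1N\sum_i\log q(x_i),\qquad UB=\sup_q LL(q),$$
where $q$ ranges over all mixtures of models in $\Theta$.

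**Definition:** The bound is *exact* if $LL(q)=UB$ for some mixture $q$ of at most $K$ models in $\Theta$.

We write $\nu g=\int g\,d\nu$ and identify densities with measures. The empirical measure is $P_N$, and $|A|$ is the volume of $A$.

## III. The Probability of Exactness

Let $D_q(\theta)=P_N(f_\theta/q)$.

**Observation 1** (Lindsay [2])**:** A mixture $q$ over $\Theta$ attains $UB$ if and only if $D_q\le1$ on $\Theta$.

**Proof:** The derivative of $LL((1-t)q+tf_\theta)$ at $t=0$ is $D_q(\theta)-1$, which gives necessity. Sufficiency follows from $LL(q')-LL(q)\le P_N(q'/q)-1$. ∎

**Definition:** The window $W_N$, and the covariance of a centered stationary Gaussian field $Z$ on $\mathbb R^m$, are as follows.

| Family | $W_N$ | $\mathbb E\,Z(0)Z(t)$ |
|---|---|---|
| Location | centered ball of radius $\sqrt{(\log N)/2}$ | $e^{-\lVert t\rVert^2/2}$ |
| Scale | $[0,(\log N)/a]$ | $\operatorname{sech}^a(t/2)$ |

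Let $V=|W_N|$. Let $\Lambda$ be either $\mathbb R^m$ or a fixed grid $h\mathbb Z^m$ containing the $\theta_k$.

**Definition:** The *persistence exponent* is
$$b=\inf_T\ -T^{-m}\log\Pr\big(Z\le0\text{ on }\Lambda\cap[0,T)^m\big),$$
where $T>0$, and $T$ is a multiple of $h$ in the grid case.

**Theorem 1:** If $\Lambda=\mathbb R^m$, let $\Theta=\Lambda$. If $\Lambda$ is a grid, let $\Theta=\Theta_N$ be any subset of $\Lambda$, finite or not, that contains the $\theta_k$ and $\Lambda\cap W_N$. Then $0<b<\infty$ and
$$\Pr(\text{the bound is exact})=\exp\big(-(b+o(1))V\big).$$

The proof occupies the rest of this section and Sections IV and V. In one case the exponent has a closed form.

**Theorem 2:** For centered isotropic Gaussians in the plane with free variances, or equivalently for exponential distributions with free rates,
$$\Pr(\text{the bound is exact})=N^{-3/16+o(1)}$$
for every $K$ and every true $K$-component mixture.

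**Proof:** Here $a=1$ and $V=\log N$. FitzGerald, Tribe and Zaboronski [14] proved that $\sum_n\xi_nz^n$, with IID standard normal coefficients, has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $(c+o(1))\epsilon^{3/8}$, where $c>0$. The exponent was found independently by Poplavskyi and Schehr [13]. Under $z=\tanh(t/2)$, the normalized series has covariance $\operatorname{sech}(t/2)$ and the interval has length $2\log(1/\epsilon)+o(1)$. The infimum defining $b$ is also a limit (Lemma 2), so $b=3/16$. ∎

Theorem 1 has several other consequences.

- The exponent is the same for all true mixtures. Separating the components does not improve it.
- For unknown means, the probability is $e^{-(b+o(1))\sqrt{2\log N}}$ when $d=1$ and $N^{-\pi b/2+o(1)}$ when $d=2$. For $d\ge3$ it is summable, so almost surely the bound is exact for only finitely many $N$.
- For free variances in $\mathbb R^d$, it is $N^{-2b/d+o(1)}$, where $b$ is the persistence exponent of the $d$-dimensional heat equation [12].
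- On a grid, only the $O(V)$ models inside the window affect the exponent.

### A. Preliminary estimates

Let $R=\sqrt{2\log N}$ and $\tau(x)=1+|x|$ in the location family. Let $R=(\log N)/a$ and $\tau(x)=1+s$ in the scale family. Then $V\asymp R^m$ and $\log N\le CR^2$. Put
$$w=R^{1/2},\qquad \ell=R^{1/4},\qquad g_\theta=f_\theta/p,\qquad F_\theta=f_\theta/\sqrt p .$$

Throughout, $N$ is large, and the constants $c,C>0$ depend only on $p$, $d$ and $\Lambda$. A quantity is *negligible* if it is $O(e^{-cw})$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-cR^{m+2})$.

**Observation 2:** Let $\Pi$ be a Poisson process with finite intensity $\nu$, or the counting measure of $n$ IID points with law $\nu/n$. Let $g_t$ be smooth in $t$ on a cube of side $\delta$, with $|\partial_t^\alpha g_t|\le\delta^{-|\alpha|}\Phi$ for $\alpha\in\{0,1\}^m$. Then
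$$\Pr\Big(\sup_t|(\Pi-\nu)g_t|>z\Big)\le2\exp\Big(-c\min\Big\{\frac{z^2}{\nu(\Phi^2)},\frac z{\|\Phi\|_\infty}\Big\}\Big).$$
With white noise in place of $\Pi-\nu$, the bound is $2\exp(-cz^2/\int\Phi^2)$.

**Proof:** Rescale to $\delta=1$. Iterating the one-dimensional inequality gives
$$\sup|u|\le\sum_{\alpha\in\{0,1\}^m}\int|\partial^\alpha u| .\tag{1}$$
For $|r|\le1/\|\Phi\|_\infty$, each $(\Pi-\nu)\partial^\alpha g_t$ has moment generating function at most $e^{r^2\nu(\Phi^2)}$. By (1) and Jensen's inequality, $2^{-m}$ times the supremum has moment generating function at most twice this. Chernoff's bound finishes the proof. For white noise there is no restriction on $r$. ∎

We next separate the bulk of the sample space from its edges. For $j=1,2,3$, in the location family let
$$I_k(j)=\{x:\ jw\le|x|\le R-jw,\ \ (\theta_k-\theta_l)\cdot x\ge jw|\theta_k-\theta_l|\ \text{ for all } l\ne k\}.$$
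These sets are disjoint for different $k$. In the scale family there is a single set $I_1(j)=[jw,R-jw]$. Let $I(j)=\bigcup_kI_k(j)$. The $w$-neighborhood of $I_k(j+1)$ lies in $I_k(j)$.

Put $\bar\theta=2\theta$ in the location family and $\bar\theta=\theta$ in the scale family. The *bulk parameters* are
$$G_k=\{\theta:\bar\theta\in I_k(2)\},\qquad G=\bigcup_kG_k .$$
They satisfy $G\subset W_N$ and $|G|=V-o(V)$.

For $\theta$ in or near $G_k$, define a unit vector $\kappa_\theta\in L^2(dx)$, in the two families respectively, by
$$\kappa_\theta(x)=\sqrt{\varphi(x-2\theta+\theta_k)},\qquad \kappa_\theta(x)\propto(\lambda s)^{a/2}e^{-\lambda s}.$$
Direct integration gives $\int\kappa_\theta\kappa_{\theta'}=\mathbb E\,Z(\theta)Z(\theta')$. Hence integrating $\kappa_\theta$ against white noise gives a copy of $Z$.

**Lemma 1:** There are a compact set $\Omega\supset I(1)$, a continuous function $\rho:\Omega\to[c/R,1]$, and a compact convex set $H$ with the following properties. Put
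$$v_0=\min\{1,\sqrt{\ell/(Np\rho)}\}\ \text{ on }\Omega,\qquad v_0=1\ \text{ off }\Omega,\qquad M(\theta)=\max_\Omega F_\theta\sqrt\rho .$$

(a) On $\Omega$ we have $Np\rho\ge c\ell$ and $\tau\le CR$. Off $\Omega$ we have $Np\le R^C$. On $I(1)$ we have $\rho=1$ and $Np\ge e^{cw}$. Also $|\Omega|\le CV$ and $\int_\Omega\tau\sqrt{p/\rho}\le C$.

(b) $N\int_{I(3)^c}v_0^2\,p=o(V)$.

(c) For every $\theta$ and every $x\in\Omega$, $\ \int_{|x'-x|\le1}f_\theta v_0\,dx'\ge c\rho(x)f_\theta(x)v_0(x)$.

(d) The interior of $H$ contains $G$ and, eventually, any fixed compact set. Projecting $\theta$ onto $H$ does not decrease $f_\theta(x)$ for any $x\in\Omega$. For $\theta$ within bounded distance of $H$ and $\alpha\in\{0,1\}^m$,
$$c\le\int_\Omega f_\theta\tau\le CM(\theta),\qquad|\partial_\theta^\alpha g_\theta|\le R^C(g_\theta+1)\ \text{ on }\Omega .$$

(e) If $\theta\notin G$ and $\operatorname{dist}(x,I(3))\le1$, then $F_\theta(x)\le e^{-cw}M(\theta)$.

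(f) For $\theta$ within bounded distance of $G_k$, we have $F_\theta=\sigma(\theta)\kappa_\theta(1+e_k)$ on $I_k(1)$. Here $\sigma(\theta)\ge e^{cw}$, and $e_k(x)$ is negligible and independent of $\theta$. Moreover $|\partial^\alpha_\theta(F_\theta/\sigma(\theta))|\le R^Ce^{-c|x-\bar\theta|}$ for all $x$ and all $\alpha\in\{0,1\}^m$.

**Proof for the location family:** Write $p=\varphi e^J$, where $J$ is Lipschitz. Let
$$y=\log\frac{Np}{\ell R},\qquad\Omega=\{y\ge0\},\qquad\rho=\min\Big\{1,\frac{1+y}R\Big\}.$$
Since $y=(R^2-|x|^2)/2+O(R+|x|)$, the set $\Omega$ lies between centered balls of radii $R-C$ and $R+C$. Let $H$ be the larger ball. On $I(1)$ we have $y\ge cRw$, and $\rho<1$ only where $p\le N^{-1/3}$. This gives (a).

Part (d) follows from (a), from $\int_\Omega f_\theta\ge c$, and from $|x-\theta|\le CR$.

For $|x|\ge R/2$, the function $y$ decreases along rays at rate at least $c|x|$. Hence
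$$Np(\Omega^c)=\ell R\int_{y<0}e^y\le C\ell R^{m-1},\qquad\int_{\rho<1}\rho^{-1}\le CR^{m-1}\log R .$$
Also $|\Omega\setminus I(3)|\le CwR^{m-1}$. The integral in (b) is therefore at most $C\ell wR^{m-1}=o(V)$.

For (c), use the symmetric set $\{z:|z|\le1,\ |z\cdot x|\le1+y(x)\}$, whose volume is at least $c\rho(x)$. On this set $y(x\pm z)=y(x)\mp x\cdot z+O(1)$, which lies between $-C$ and $2y(x)+C$. Since $v_0=e^{-y/2}\min\{R,1+y\}^{-1/2}$ on $\Omega$, we get $v_0(x+z)v_0(x-z)\ge cv_0(x)^2$. The same inequality holds for $f_\theta$. The arithmetic-geometric mean inequality now gives (c).

Finally, as a function of $x$,
$$F_\theta(x)\propto\exp\big(-|x-2\theta|^2/4-J(x)/2\big).\tag{2}$$
In (e) we have $|x-\bar\theta|\ge w-1$. Moving $x$ a distance $w/2$ toward $\bar\theta$ keeps it in $I(2)$ and multiplies $F_\theta$ by at least $e^{cw}$, which proves (e).

On $I_k(1)$, the density $p$ equals $\pi_kf_{\theta_k}$ up to a negligible relative error. This gives (f) with $\sigma(\theta)=\pi_k^{-1/2}e^{|\theta-\theta_k|^2/2}$. The global bound in (f) follows from (2) and $F_\theta(2\theta)\asymp\sigma(\theta)$.

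**Proof for the scale family:** Let $\lambda_1$ be the smallest true rate, so that $p\asymp s^ae^{-\lambda_1s}$. Define $s_0$ by $Ns_0^a=\ell$, and let $s_1\asymp R$ be the large root of $Ns_1^{a-1}e^{-\lambda_1s_1}=\ell$. Let
$$\Omega=\{x:s_0\le s\le s_1\},\qquad r(s)=\min\{s,1+s_1-s\},\qquad\rho=r(s)/s .$$
The function $\theta\mapsto f_\theta(x)$ is unimodal with mode $x+\log a$, so we take $H=\Omega+\log a$.

Part (a) follows from $p\rho\asymp s^{a-1}e^{-\lambda_1s}r(s)$. Again $\rho<1$ only where $p\le N^{-1/3}$. Part (d) follows as before, now with $\partial_\theta g_\theta=(a-\lambda s)g_\theta$. Where $\lambda s>R^2$, this derivative is at most $1$ in absolute value, because $1/p\le CN$ on $\Omega$.

For (b), we have $Np(\Omega^c)\le C\ell$ and $\int_{\Omega\setminus I(3)}dx/\rho\le6w+C\log R$.

For (c), pair the points $s\pm z$ with $0\le z\le r(s)/2$. In the $x$ coordinate they lie within distance $1$ of $x$ and fill a set of length comparable to $\rho$. The product of the two values of $f_\theta$ is at least $cf_\theta(x)^2$. Moreover,
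$$v_0(s\pm z)\ge cv_0(s)e^{\pm\lambda_1z/2}.$$
For a point inside $\Omega$, this holds because $s\pm z\asymp s$ and $r(s\pm z)\asymp r(s)$. A point can leave $\Omega$ only if $z\le1$, and there $v_0=1$. Part (c) follows as before.

For $x\ge0$ we have $p=c_pe^{-ax}(1+O(e^{-x}))$ with $c_p>0$. This gives (f) with $\sigma(\theta)$ a constant multiple of $e^{a\theta/2}$. It also gives (e), by the same move toward $\bar\theta$. The global bound in (f) follows from $F_\theta\le C\sigma(\theta)(\lambda s)^{a/2}e^{-\lambda s/2}$, valid for $\lambda\ge\lambda_1$. ∎

By (d), $\log(g_\theta+1)$ is $R^C$-Lipschitz in $\theta$ on $\Omega$. We can therefore cover $H$ by $R^C$ *fine cubes*, on each of which Observation 2 applies to $g_\theta1_\Omega$ with
$$\Phi=C(g_{\theta_0}+1)1_\Omega\quad\text{for any }\theta_0\text{ in the cube.}\tag{3}$$

### B. Reduction to a Gaussian field

**Lemma 2:** We have $0<b<\infty$, and the infimum defining $b$ is also the limit as $T\to\infty$. If $t_N\to0$, then
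$$\Pr(Z\le t_N\text{ on }\Lambda\cap G_k)=e^{-b|G_k|+o(V)}.$$

**Proof:** Write $\mathcal P(A)=\Pr(Z\le0\text{ on }\Lambda\cap A)$. The covariance is nonnegative, so Slepian's inequality [15] gives $\mathcal P(A\cup A')\ge\mathcal P(A)\mathcal P(A')$. Path continuity makes $\mathcal P$ positive on small cubes, so $b<\infty$.

On a sufficiently sparse subgrid, the covariance matrix of any $n$ points has eigenvalues in $[1/2,3/2]$. Bounding the density, as in [12], shows that the orthant probability is at most $(\sqrt3/2)^n$. Hence $b>0$.

Cover a large set by translates of a fixed cube that nearly attains the infimum. This proves the limit statement and gives $\mathcal P(G_k)\ge e^{-b|G_k|-o(V)}$. It gives the corresponding bound for $Q\setminus G_k$, where $Q\supset G_k$ is a cube of side $O(R)$ aligned with $\Lambda$. The inequality
$$\mathcal P(G_k)\,\mathcal P(Q\setminus G_k)\le\mathcal P(Q)\le e^{-b|Q|}$$
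then settles the case $t_N=0$.

Adding $u=C|t_N|1_{I_k(1)}$ to the white noise raises $Z$ by at least $|t_N|$ on $G_k$, and $\|u\|_2^2=o(V)$. By the Cameron–Martin formula and Hölder's inequality, shifting an event of probability $P$ by $\pm u$ gives an event of probability at most $P^{1-\delta}e^{\|u\|_2^2/(2\delta)}$. Apply this in both directions and let $\delta\to0$. ∎

**Lemma 3:** Let $\Pi$ be either the sample, with $\nu=Np$, or a Poisson process whose intensity $\nu\le Np$ equals $Np$ on $I(1)$. For $\theta\in G_k$ put
$$Y(\theta)=\frac{(\Pi-\nu)(g_\theta1_{I_k(1)})}{\sqrt N\sigma(\theta)} .$$

(i) W.o.p., for all $\theta\in G$,
$$\Big|\frac{(\Pi-\nu)g_\theta-\Pi(g_\theta1_{\Omega^c})}{\sqrt N\sigma(\theta)}-Y(\theta)\Big|\le\frac1R .$$

(ii) If $\Pi$ is Poisson and $t_N\to0$, then $\Pr(Y\le t_N\text{ on }\Lambda\cap G)=e^{-(b+o(1))V}$.

**Proof:** (i) We have $g_\theta/(\sqrt N\sigma)=F_\theta/(\sigma\sqrt{Np})$, and points outside $I_k(1)$ are at distance at least $w$ from $\bar\theta$. On $\Omega\setminus I_k(1)$, parts (a) and (f) of Lemma 1 give an envelope with negligible $\nu(\Phi^2)$ and $\|\Phi\|_\infty$, on each unit cube of parameters. Observation 2 controls this region. The remaining term is deterministic and at most $\int_{\Omega^c}\sqrt{Np}\,F_\theta/\sigma$, which is negligible.

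(ii) Tile $\mathbb R^m$ by cubes $Q$ of side $\delta=e^{-c'w}$ with centers $x_Q$, and keep those contained in $I_k(1)$. The Komlós–Major–Tusnády theorem [16, §7.5] couples a Poisson variable $n$ of mean $\mu\ge2$ with a standard normal $\xi$ so that
$$\Pr\big(|n-\mu-\sqrt\mu\,\xi|>C\log\mu+z\big)\le Ce^{-cz}.$$
Apply it independently to each $\Pi(Q)$, with $z=R^{m+3}$. Extend the variables $\delta^{m/2}\xi_Q$ to independent white noises $\omega_k$ on $\mathbb R^m$, one for each $k$. We compare four quantities:
$$Y(\theta),\qquad\sum_Q\kappa_\theta(x_Q)\delta^{m/2}\frac{\Pi(Q)-\nu(Q)}{\sqrt{\nu(Q)}},\qquad\sum_Q\kappa_\theta(x_Q)\omega_k(Q),\qquad Z_k(\theta)=\omega_k(\kappa_\theta).$$

Since $\nu(Q)\ge e^{cw}\delta^m$, the middle two differ w.o.p. by at most $R^C\delta^{-m}e^{-cw/2}$. This is negligible when $c'$ is small.

The first two differ by $(\Pi-\nu)(r_\theta/\sqrt{Np})$, with $r_\theta$ supported in $I_k(1)$. The last two differ by $\omega_k(r'_\theta)$. On each unit cube of parameters, $r_\theta$, $r'_\theta$ and their $\theta$-derivatives have envelopes that are negligible in $L^2$ and $L^\infty$. This follows from (f), from $|\nabla\log p|\le CR$ on $I(1)$, and from the exponential decay of $\kappa_\theta$ and its derivatives.

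Observation 2 now gives $|Y-Z_k|\le1/R$ on every $G_k$ w.o.p. The $Z_k$ are independent copies of $Z$, so Lemma 2 finishes the proof. ∎

### C. The local fit

Let $\gamma$ list $K$ positive weights, not required to sum to one. If $\Lambda=\mathbb R^m$, let $\gamma$ also list the $K$ component parameters. On a grid, hold these fixed at the $\theta_k$. Let $q_\gamma$ be the resulting mixture, let $\gamma^*$ be the true value, and put
$$\Psi(\gamma)=LL(q_\gamma)-\int q_\gamma .$$
At a stationary point, $D_q=1$ at each component, which forces the weights to sum to one. If $\Lambda=\mathbb R^m$, then also $\nabla D_q=0$ at each component.

**Lemma 4:** W.o.p., $\max_i\tau(x_i)\le R^{m+3}$ and $\Psi$ has exactly one stationary point in a fixed ball around $\gamma^*$. Its mixture $\hat q$ and parameter $\hat\gamma$ satisfy
$$|\hat\gamma-\gamma^*|\le C|\nabla\Psi(\gamma^*)|\le R^C/\sqrt N,\qquad\Big|\frac{p(x_i)}{\hat q(x_i)}-1\Big|\le C|\hat\gamma-\gamma^*|\,\tau(x_i).$$

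**Proof:** Near $\gamma^*$, derivatives of $\log q_\gamma$ of order $j\le3$ are bounded by $C\tau^j$. The variable $\tau$ has exponential tails. Truncating at $\tau=R^{m+3}$ therefore changes nothing w.o.p., and it changes the relevant expectations by $o(1/N)$.

At $\gamma^*$ the gradient has mean zero. The mean Hessian is minus the Gram matrix in $L^2(p)$ of the coordinates of $\nabla q_\gamma/p$. This matrix is nonsingular, because the $f_{\theta_k}$ and their first derivatives are linearly independent, as their Fourier transforms show.

Apply Observation 2 to the truncated gradient, the truncated Hessian and the truncated $\tau^3$. W.o.p., $|\nabla\Psi(\gamma^*)|\le R^C/\sqrt N$ and $\nabla^2\Psi\preceq-cI$ on a fixed ball. The conclusions follow from strong concavity and $|\log(\hat q/p)|\le C|\hat\gamma-\gamma^*|\tau$. ∎

## IV. An Upper Bound on the Probability

Suppose $q$ has at most $K$ components and attains $UB$. We first show that $q=\hat q$ w.o.p.

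Observation 1 gives $P_N(p/q)\le1$, so $P_N[2q/(q+p)]\ge1$ by Jensen's inequality. On the other hand,
$$\int\frac{2q}{q+p}\,p=1-\frac12\int\frac{(q-p)^2}{q+p}.$$
As $q$ ranges over all mixtures, the functions $2q/(q+p)$ are bounded and equicontinuous on compact sets. They therefore admit finitely many brackets of any given size in $L^1(p)$. By Hoeffding's inequality, for each fixed $\epsilon>0$ we have $\|q-p\|_1\le\epsilon$, outside an event whose probability is exponentially small in $N$.

The characteristic function of $f_0$ has no zeros, so the mixing measure of $q$ is weakly close to that of $p$. It has at most $K$ atoms, so it has exactly one near each $\theta_k$, with weight near $\pi_k$. On a grid that atom is $\theta_k$ itself. Since $q$ maximizes $\Psi$, Lemma 4 gives $q=\hat q$.

It follows that, for all $\theta\in\Theta$,
$$D_p(\theta)\le(1+R^C/\sqrt N)\,D_q(\theta)\le1+R^C/\sqrt N .$$
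Because $\sigma\ge e^{cw}$ and $g_\theta\ge0$, Lemma 3(i) gives $Y\le2/R$ on $\Lambda\cap G$.

This last event depends only on the points in $I(1)$. Their law has a density with respect to the Poisson law. At a configuration of $n$ points, that density is
$$\frac{\Pr\big(\mathrm{Poi}(N-Np(I(1)))=N-n\big)}{\Pr(\mathrm{Poi}(N)=N)}\le C,$$
because $p(I(1))\to0$. Lemma 3(ii) yields
$$\Pr(\text{exact})\le Ce^{-(b+o(1))V}+e^{-cR^{m+2}}=e^{-(b+o(1))V}.$$
This is the upper half of Theorem 1. ∎

## V. Obtaining a Matching Lower Bound

We must now enforce $D_{\hat q}\le1$ everywhere while paying only for the bulk. It suffices to treat $\Theta=\Lambda$, since on a grid $\hat q$ uses only the true components.

We split the data into two parts. One part makes the gradient negative for all relevant parameters. The other is perturbed slightly so that the gradient returns to zero at the fitted components and nowhere exceeds it.

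### A. Splitting the data

Both families are exponential families. The statistic $T=x$ or $T=s$ has density proportional to $e^{\eta\cdot T}k(T)$, where $\eta=\theta$ or $\eta=-e^\theta$ respectively. Fix a nonzero smooth function $\beta\ge0$ with compact support in the range of $T$. For a polynomial $P$, put $\psi_P=[P(-\partial)\beta](T)/k(T)$. Integration by parts gives
$$\int f_\theta\psi_P=P(\eta)\,\zeta(\theta),\tag{4}$$
where $\zeta>0$ is smooth and does not depend on $P$.

Let $P_*(\eta)=\prod_k|\eta-\eta(\theta_k)|^2$, the usual polynomial with double zeros from moment problems. Let $U$ be a union of disjoint closed cubes centered at the $\theta_k$, small enough that the following hold.

- The Hessian of $P_*(\eta(\theta))\zeta(\theta)$ is positive definite on $U$.
- In the grid case, $U$ contains no other grid points.
- The envelope $\Phi_U=\sup_{\theta\in U,\,|\alpha|\le m+2}|\partial^\alpha g_\theta|$ satisfies $\int\Phi_U^4p<\infty$, and $\Phi_U\le N^{1/4}$ on $\Omega$.

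The last condition can be met because $g_\theta\le f_\theta/(\pi_kf_{\theta_k})$. This gives $\Phi_U\le Ce^{\delta\tau}$, with $\delta$ as small as we like.

Fix $\epsilon>0$. For a compact set $B$ and a number $0<u\le1/2$, define
$$\nu_1=(1-u)Np\,1_B,\qquad\nu_2=Np-\nu_1 .$$
We require that $p(B)\ge1/2$ and that $B$ contain the supports of the $\psi_P$. Let $\Pi_1,\Pi_2$ be independent Poisson processes with these intensities. Conditioned on having $N$ points in total, $\Pi_1+\Pi_2$ is our sample. Put
$$S_2(\theta)=(\Pi_2-\nu_2)g_\theta/\sqrt N .$$

Taking $B$ large and $u$ small, independently of $N$, makes $\nu_2(\Phi_U^2)/N$ as small as we wish. Also $\sqrt N\int_{\Omega^c}\Phi_Up\to0$, by Hölder's inequality and Lemma 1(b). By Observation 2, we can therefore fix $B$ and $u$ so that
$$\Pr\big(\Pi_2(\Omega^c)=0,\ \|S_2\|_{C^2(U)}>\epsilon\sqrt V\big)\le e^{-(b+1)V}.\tag{5}$$
Constants that depend on this choice are written $c_\epsilon,C_\epsilon$. The others do not depend on it.

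### B. The parameters outside the bulk

We will use the entropy inequality: if $\mathbb Q(E)\ge1/2$, then
$$\mathbb P(E)\ge\tfrac14e^{-2KL(\mathbb Q\|\mathbb P)}.\tag{6}$$

**Lemma 5:** For a suitable $c_\epsilon>0$, the event
$$E_1=\big\{\Pi_2(\Omega^c)=0,\ \ S_2(\theta)\le-c_\epsilon\sqrt\ell\,M(\theta)\text{ for all }\theta\in H\setminus G\big\}$$
has probability $e^{-o(V)}$.

**Proof:** Let $v=v_01_{I(3)^c}$, and under $\mathbb Q$ give $\Pi_2$ the intensity $(1-v)\nu_2$. Then there are no points outside $\Omega$. By Lemma 1(b),
$$KL(\mathbb Q\|\mathbb P)=\nu_2\big((1-v)\log(1-v)+v\big)\le\nu_2(v^2)=o(V).$$
Under $\mathbb Q$, the mean of $\sqrt NS_2(\theta)$ is at most $-u\mu(\theta)$, where $\mu(\theta)=N\int f_\theta v$.

Fix $\theta\in H\setminus G$. By (e), the maximum defining $M(\theta)$ is attained at distance more than $1$ from $I(3)$. Applying (c) at that point gives
$$\mu\ge c\sqrt{N\ell}\,M .$$
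Consequently, on $\Omega$,
$$g_\theta\le M/\sqrt{p\rho}\le C\mu v_0/\ell .$$
Using this bound outside $I(3)$ and part (e) inside it, we obtain
$$N\int_\Omega g_\theta^2p\le\frac{C\mu}{\ell}\,N\int f_\theta v+NM^2e^{-cw}|I(3)|\le\frac{C\mu^2}\ell .$$
Since $M\ge c$, the envelope (3) at this parameter satisfies $\|\Phi\|_\infty\le C\mu/\ell$ and $N\int\Phi^2p\le C\mu^2/\ell$.

In each fine cube that meets $H\setminus G$, choose $\theta_0$ in the intersection with $\mu(\theta_0)$ at most twice the infimum there. By Observation 2, the fluctuation of $\sqrt NS_2$ on the cube exceeds $u\mu(\theta_0)/4$ with $\mathbb Q$-probability at most $2e^{-cu^2\ell}$. There are only $R^C$ cubes, so $\mathbb Q(E_1)\to1$. Now apply (6). ∎

Let $E_2=\{Y\le-R^{-1/2}\text{ on }\Lambda\cap G\}$, with $Y$ computed from $\Pi_2$. Lemma 3 applies because $B$ is eventually disjoint from $I(1)$.

Both $E_1$ and $E_2$ are preserved when points are deleted. Such events are positively correlated, by the Harris inequality for Poisson processes [17, Theorem 20.4]. Remove from $E_1\cap E_2$ the exceptional events in (5) and Lemma 3(i). This leaves an event $E\subset E_1$ with $\Pr(E)\ge e^{-(b+o(1))V}$, on which
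$$S_2\le-\frac{\sigma}{2\sqrt R}\ \text{ on }\Lambda\cap G,\qquad\|S_2\|_{C^2(U)}\le\epsilon\sqrt V .\tag{7}$$

### C. Correcting the gradient at the true components

Fix a realization of $\Pi_2$ in $E$. Choose a polynomial $P_0$ such that $P_0(\eta)\zeta(\theta)$ has the same value and gradient as $-S_2$ at every $\theta_k$. It can be built from the products $\prod_{l\ne k}|\eta-\eta(\theta_l)|^2$ times affine functions. Its degree is then at most $2K-1$, and its coefficients are at most $C\epsilon\sqrt V$.

Put
$$P=P_0-C_1\epsilon\sqrt V\,P_*,\qquad\Delta(\theta)=P(\eta)\zeta(\theta).$$
Outside $U$ we have $P_*\ge c(1+|\eta|)^{2K}$. So for a large constant $C_1$, independent of $\epsilon$,
$$\Delta\le0\ \text{ off }U,\qquad\nabla^2(S_2+\Delta)\preceq-\epsilon\sqrt V\,I\ \text{ on }U.\tag{8}$$
Moreover, $S_2+\Delta$ and its gradient vanish at each $\theta_k$.

Let $\nu_1'=\nu_1+\sqrt N\,p\,\psi_P$. This is a positive measure, since $|\psi_P|\le C\epsilon\sqrt V$. From (4) and $\sum_k\pi_kg_{\theta_k}=1$, its total mass is
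$$\nu_1(\mathbb R^m)-\sqrt N\sum_k\pi_kS_2(\theta_k)=N-\Pi_2(\mathbb R^m)=:n .$$
This is exactly the number of points that $\Pi_1$ must supply. By (7), $|n-\nu_1(\mathbb R^m)|\le\epsilon\sqrt{VN}$. Stirling's formula then gives
$$\frac{\Pr(\Pi_1(\mathbb R^m)=n)}{\Pr(\mathrm{Poi}(N)=N)}\ge ce^{-C\epsilon^2V}.\tag{9}$$

Let $\xi(\theta)=(\Pi_1-\nu_1')g_\theta/\sqrt N$. Suppose first that $\Pi_1$ consists of $n$ IID points from $\nu_1'/n$. Then $\mathbb E|\partial^\alpha\xi(\theta)|\le\sup_B|\partial^\alpha g_\theta|$, which is integrable over $\theta\in\mathbb R^m$. By (1) and Markov's inequality, with probability at least $1/2$,
$$\|\xi\|_{C^2(\mathbb R^m)}\le C_\epsilon .\tag{10}$$
The density of $\nu_1'/n$ with respect to normalized $\nu_1$ is $1+O(\epsilon\sqrt{V/N})$. The relative entropy of the two $n$-fold products is therefore at most $C\epsilon^2V$. By (6), under the actual law of $\Pi_1$ given its size $n$, the event (10) has probability at least $\frac14e^{-C\epsilon^2V}$.

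Combining this with (9), the event $E$ and the bound (10) hold together for the sample of size $N$ with probability at least
$$\exp\big(-(b+C\epsilon^2+o(1))V\big).\tag{11}$$

### D. Checking the certificate

Discarding events of probability $e^{-cR^{m+2}}$ does not affect (11). We may therefore assume the conclusions of Lemma 4. We may also assume
$$P_N(g_\theta\tau1_\Omega)\le CM(\theta)\ \text{ for all }\theta\in H,\qquad P_N(\Phi_U\tau1_\Omega)\le C.\tag{12}$$
To justify this, let $\theta_0$ minimize $M$ in a fine cube. Under $p$, the function $(g_{\theta_0}+1)\tau1_\Omega$ has mean at most $CM$, second moment at most $R^CM^2$, and supremum at most $R^C\sqrt NM$. Observation 2 with $z=NM$, together with (3), gives the first bound w.o.p. The second follows in the same way, with $z=N$.

All data points lie in $\Omega$, and
$$S:=\sqrt N(D_p-1)=S_2+\Delta+\xi .$$
The coordinates of $\sqrt N\nabla\Psi(\gamma^*)$ are $S(\theta_k)$ and, when present, $\pi_k\nabla S(\theta_k)$. Only $\xi$ contributes to them. Lemma 4 therefore gives $|\hat\gamma-\gamma^*|\le C_\epsilon/\sqrt N$.

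Put $\hat S=\sqrt N(D_{\hat q}-1)$. As in [10], we compare this function with its version $S$ at the true density. Lemma 4 and (12) give
$$|\hat S(\theta)-S(\theta)|\le C_\epsilon P_N(g_\theta\tau),\qquad\|\hat S-S\|_{C^2(U)}\le C_\epsilon .$$
We check that $\hat S\le0$ in four regions.

1. **On $H\setminus(G\cup U)$.** By Lemma 5, (8), (10) and (12),
$$\hat S\le-c_\epsilon\sqrt\ell\,M+C_\epsilon(1+M)<0,$$
since $M\ge c$ and $\ell\to\infty$. This holds at every point of the region, on the grid or not.

2. **On $\Lambda\cap G$.** By (7), (8) and (10), $S\le-\sigma/(2\sqrt R)+C_\epsilon<0$. Hence $P_N(g_\theta\tau)\le CR\,D_p(\theta)\le CR$. Since $\sigma\ge e^{cw}$, we get $\hat S<0$.

3. **On $\Lambda\cap U$.** On a grid the only points are the $\theta_k$, where $\hat S=0$. Otherwise, (8) and (10) show that $\hat S$ is concave on each cube of $U$. Its value and gradient vanish at the fitted component in that cube, so $\hat S\le0$ there.

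4. **Outside $H$.** Projecting onto $H$ does not decrease $D_{\hat q}$, and the boundary of $H$ lies in region 1.

By Observation 1, $\hat q$ attains $UB$. Letting $\epsilon\to0$ in (11) completes the proof of Theorem 1. ∎

## VI. Discussion

A vanishing gap and an exact certificate are different properties of the convex bound. Mezuman and Weiss established the first for a fixed model set. We have shown that the second becomes rare once the model set covers the window $W_N$, even when the model is correctly specified.

The proof also locates the obstruction. Satisfying the optimality condition near the true components costs nothing at the exponential scale, and neither does controlling the extreme observations. The whole cost comes from candidate components that fit chance fluctuations in the sparse regions between the two. This is why the true mixture drops out of the exponent. In practice, a small positive gap should not by itself be read as evidence that EM needs more restarts.

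Our result concerns the leading exponent for a fixed mixture and a fixed mesh. The lower-order factors may depend strongly on the separation and may matter at moderate $N$. We have also taken $K$ to be the true number of components. The lower bound carries over when more components are allowed, but we have not proved the upper bound in that case. Model sets in which means and covariances vary together are not covered.

## References

[1] E. Mezuman and Y. Weiss. A tight convex upper bound on the likelihood of a finite mixture. arXiv:1608.05275, 2016.

[2] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

[3] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Neyman and Kiefer*, vol. II, 1985.

[4] X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 2004.

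[5] X. Liu, C. Pasarica and Y. Shao. Testing homogeneity in gamma mixture models. *Scand. J. Statist.* 30, 2003.

[6] D. Böhning, E. Dietz, R. Schaub, P. Schlattmann and B. G. Lindsay. The distribution of the likelihood ratio for mixtures of densities from the one-parameter exponential family. *Ann. Inst. Statist. Math.* 46, 1994.

[7] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[8] Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

[9] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

[10] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

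[11] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15, 2002.

[12] A. Dembo and S. Mukherjee. No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43, 2015.

[13] M. Poplavskyi and G. Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.* 121, 2018.

[14] W. FitzGerald, R. Tribe and O. Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.* 50, 2022.

[15] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

[16] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
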